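# A central limit theorem for mixing life times and the exact mixing threshold for the Cox–Lewis formula

Claude

*Autonomous unpublished manuscript*

## Abstract

The variability of spike counts is commonly derived from the serial correlations of inter spike intervals (ISIs) by the Cox–Lewis formula. The same formula scales the Multiple Filter Test (MFT) for rate changes. We determine exactly which strong mixing rates guarantee it.

For stationary non-negative variables with finite mean and summable strong mixing coefficients, we show that the functional central limit theorem with square root scaling holds if and only if the variance is finite and the series of serial covariances converges. The usual trade-off between moments and mixing rates is therefore not needed for ISIs. It follows that the Cox–Lewis formula holds, as an identity in $[0,\infty]$, for every stationary spike train whose ISIs have finite mean and summable mixing coefficients. If the Fano factor of such a train is positive and finite, the MFT has its usual null limit, and no order of dependence has to be estimated.

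Summability cannot be weakened. For every non-increasing, non-summable bound on the mixing coefficients, we construct spike trains with uncorrelated ISIs of any positive variance and with any prescribed finite Fano factor, including zero.

## 1 Introduction

How well a change in the firing rate of a neuron can be read from its spike count depends on the variability of that count. Successive ISIs are often correlated, and negative correlations are regarded as a mechanism that makes counts more reliable (Ratnam and Nelson, 2000; Chacron et al., 2001). The quantitative basis of this view is a formula of Cox and Lewis (1966). If the ISIs, or life times, $\xi_i$ have mean $\mu$, it states that the Fano factor $F$ of the count in long windows is

$$F=\frac{\rho^2}{\mu^2},\qquad \rho^2=\operatorname{Var}(\xi_0)+2\sum_{k\ge1}\operatorname{Cov}(\xi_0,\xi_k).\tag{1}$$

The formula is a standard tool for neuron models (e.g., Schwalger and Lindner, 2013), and it also enters statistical procedures. Messer et al. (2017) extended the MFT of Messer et al. (2014) to dependent ISIs by scaling differences of counts according to (1). They obtained the limit process for a class $\mathscr P$ defined by an $L^2$ projective condition, and they estimated $\rho^2$ under $m$-dependence. Later work on moving sum and multi-scale statistics reaches shorter windows, assuming a strong invariance principle (Kirch and Klein, 2021) or sub-Gaussian tails (Köhne and Mies, 2025). Here we ask how weak the dependencies must be for the serial correlations to determine the fluctuations of the count.

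The question has two parts. The first is whether sums of ISIs obey a functional central limit theorem (FCLT) with variance $\rho^2$. For bounded variables, summability of the strong mixing coefficients $\alpha(k)$ gives the central limit theorem (Ibragimov, 1962). For unbounded variables with upper quantile function $q$, Doukhan et al. (1994) proved the FCLT under

$$\sum_{k\ge1}\int_0^{\alpha(k)}q(u)^2\,du<\infty.\tag{2}$$

As a condition on tails and mixing rates, (2) is essentially optimal (see also Bradley, 1997). Even at an exponential mixing rate it requires more than a second moment. Knowledge of the covariances does not help in general: Herrndorf (1983) constructed uncorrelated sequences with unit variance and arbitrarily fast mixing whose standardized sums are not asymptotically standard normal. Gordin's $L^1$ theorem (see Esseen and Janson, 1985) and regeneration arguments for Markov chains (Chen, 1999) derive a normal limit from boundedness of the scaled sums, but its variance need not be $\rho^2$.

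The second part is the passage from intervals to the variance of counts, which does not follow from convergence in distribution. Deo et al. (2006) carried it out under bounds on higher moments of the partial sums. Daley et al. (2000) and Kulik and Szekli (2001) studied long-range dependence of counts, and the latter asked whether infinite ISI variance always forces an unbounded Fano factor.

Our answer rests on the fact that life times are positive. A long pause can be offset only by a long run of short ISIs, and mixing makes such runs rare. For stationary ISIs with finite mean we prove the following.

1. If $\sum_k\alpha(k)<\infty$, the FCLT with square root scaling holds exactly when the expression for $\rho^2$ in (1) converges, and $\rho^2$ is then the limit variance (Theorem 2.3).
2. If $\sum_k\alpha(k)<\infty$, then $F$ and $\rho^2=\lim_n n^{-1}\operatorname{Var}(\xi_1+\dots+\xi_n)$ exist in $[0,\infty]$, and $F=\rho^2/\mu^2$. The same holds if the binned counts have summable mixing coefficients, and on the whole class $\mathscr P$ (Theorem 2.4).
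3. Under any non-increasing, non-summable bound on $\alpha(k)$, uncorrelated ISIs are compatible with every finite Fano factor (Theorem 2.5).

Section 2.1 recalls the relation between counts and life times. Sections 2.2 to 2.4 contain the three theorems, and section 3 applies the FCLT to the MFT. The supporting lemmas are proved in the Appendix.

## 2 From life times to counts under weak dependencies

Let $\{\xi_i\}_{i\in\mathbb Z}$ be strictly stationary and almost surely positive, with mean $\mu<\infty$. The spike train $\Phi$ consists of the times $S_i$, where $S_0=0$ and $S_i-S_{i-1}=\xi_i$. Its time-stationary version $\Phi^*$ is defined by the Palm inversion formula

$$\mathbb E\,g(\Phi^*)=\mu^{-1}\,\mathbb E\int_0^{\xi_1}g(\Phi-s)\,ds.$$

We write $N_t$ and $N_t^*$ for the numbers of spikes of $\Phi$ and $\Phi^*$ in $(0,t]$. Whenever the limits exist in $[0,\infty]$, we put

$$F:=\lim_{t\to\infty}\frac{\operatorname{Var}(N_t^*)}{\mathbb E N_t^*},\qquad \rho^2:=\lim_{n\to\infty}\frac{\operatorname{Var}(S_n)}{n}.$$

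If the series in (1) converges, the two expressions for $\rho^2$ agree by Cesàro summation. In the proofs of this section and in the Appendix, we choose the time unit so that $\mu=1$, and we write $Z_n:=S_n-n$.

### 2.1 Counts and life times in stationary spike trains

We use an integrated form of the classical Palm–Khinchin equations (Daley and Vere-Jones, 2003).

**Lemma 2.1.** *Let $\mu=1$. For $t>0$ and integers $n\ge0$,*

$$\mathbb E(N_t^*-n)_+=\mathbb E(t-S_n)_+,\qquad \mathbb E(n-N_t^*)_+=\mathbb E(S_n-t)_+.\tag{3}$$

*Let $D(t,n)$ denote the first of these two quantities if $t<n$, and the second if $t\ge n$. With $\{t\}$ the fractional part of $t$,*

$$\operatorname{Var}(N_t^*)=\{t\}(1-\{t\})+2\sum_{n\ge1}D(t,n),\qquad \operatorname{Var}(S_n)=2\int_0^\infty D(t,n)\,dt.\tag{4}$$

**Proof:** For $j\ge1$, the probability $\mathbb P(N_t^*\ge j)$ is the expected length of $\{s\in[0,S_1):S_j\le s+t\}$. This length equals $(t-S_j+S_1)_+-(t-S_j)_+$, so

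$$\mathbb P(N_t^*\ge j)=\mathbb E(t-S_{j-1})_+-\mathbb E(t-S_j)_+.$$

Summing over $j>n$ gives the first identity in (3), and in particular $\mathbb EN_t^*=t$. Subtracting $t-n$ gives the second. For integers $N\ge0$ and $k=\lfloor t\rfloor$,

$$(N-k)(N-k-1)=2\sum_{n>k}(N-n)_++2\sum_{1\le n\le k}(n-N)_+.$$

Likewise, $(S-n)^2=2\int_0^n(t-S)_+\,dt+2\int_n^\infty(S-t)_+\,dt$ for $S\ge0$. Taking expectations gives (4). $\square$

Thus, up to a bounded term, the two variances are the two marginals of the function $2D$. The Cox–Lewis formula can fail only through the mass of $D$ away from the diagonal.

### 2.2 The central limit theorem for mixing life times

In this subsection the $\xi_i$ may also take the value zero, so that the result applies to binned counts as well.

**Definition 2.2.** Let $\mathcal F_i:=\sigma(\xi_j:j\le i)$ and

$$\alpha(k):=\sup\{|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|:E\in\mathcal F_0,\ E'\in\sigma(\xi_j:j\ge k)\}.$$

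A stationary sequence is called *summably mixing* if $A:=\sum_{k\ge1}\alpha(k)<\infty$.

**Theorem 2.3.** *Let $\{\xi_i\}$ be stationary, non-negative and summably mixing, with mean $\mu\in(0,\infty)$. The following are equivalent.*

*(a) $(S_n-n\mu)/\sqrt n$ is tight along some subsequence.*

*(b) $\sum_n\mathbb P(S_n>\kappa n)<\infty$ for some $\kappa<\infty$.*

*(c) $\mathbb E\xi_0^2<\infty$, and $\sum_{k\ge1}\operatorname{Cov}(\xi_0,\xi_k)$ converges.*

*If they hold, then $\rho^2<\infty$ and, with $W$ a standard Brownian motion,*

$$\left(\frac{S_{\lfloor nt\rfloor}-nt\mu}{\sqrt n}\right)_t\stackrel d\longrightarrow\rho W\quad\text{in }D[0,\infty),\tag{5}$$

$$n^{-1}\max_{k\le n}(S_k-k\mu)^2\quad\text{is uniformly integrable},\tag{6}$$

$$\sum_n\mathbb P(|S_n-n\mu|>\varepsilon n)<\infty\quad\text{for all }\varepsilon>0.\tag{7}$$

*Otherwise $\mathbb E|S_n-n\mu|/\sqrt n\to\infty$ and $\rho^2=\infty$.*

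Condition (2) implies both summable mixing and (c). For non-negative variables, the theorem therefore replaces the sufficient condition (2) by one that is necessary and sufficient within the summably mixing class. For independent variables, the equivalence of (b) and (c) goes back to Hsu and Robbins (1947) and Erdős (1949). Non-negativity is essential, as Herrndorf's example shows.

The proof encloses the path $i\mapsto S_i$ between two paths with bounded increments. For $K\ge4$, let

$$Q_i:=\sup_{j\le i}\{S_i-S_j-K(i-j)\},\qquad R_i:=\sup_{j\ge i}\{S_j-S_i-K(j-i)\},\qquad \Delta_i:=Q_i+R_i.$$

By the ergodic theorem, the suprema are finite and attained. They are the stationary workloads (Loynes, 1962) of two queues with input $\xi_i$ and capacity $K$, one running forward and one backward:

$$Q_i=(Q_{i-1}+\xi_i-K)_+,\qquad R_{i-1}=(R_i+\xi_i-K)_+.$$

Put $\beta_i:=\min(Q_{i-1}+\xi_i,K)-1$ and $\gamma_i:=\min(R_i+\xi_i,K)-1$. Then

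$$\xi_i-1=\beta_i+Q_i-Q_{i-1}=\gamma_i+R_{i-1}-R_i.\tag{8}$$

With $b_n:=\sum_{i=1}^n\beta_i$ and $c_n:=\sum_{i=1}^n\gamma_i$, this gives

$$Z_n=b_n+Q_n-Q_0=c_n+R_0-R_n.\tag{9}$$

Both $\beta_i$ and $\gamma_i$ lie in $[-1,K-1]$. Dividing (9) by $n$ and applying the ergodic theorem shows that they are centered. Moreover, $\beta_i$ depends only on $\{\xi_j\}_{j\le i}$, and $\gamma_i$ only on $\{\xi_j\}_{j\ge i}$. Mixing therefore controls the covariances between earlier $\beta$ and later $\gamma$ without any moment condition.

**Proof of Theorem 2.3:** Lemma A.4 shows that, if $\mathbb E\Delta_0<\infty$ for some $K\ge4$, then (c) and (5)–(7) hold. These imply (a) and (b). Condition (c) implies (a) by Chebyshev's inequality. Lemma A.2, which is the main step, shows that (a) implies $\mathbb E\Delta_0<\infty$ for $K=4$.

Assume (b), and take $K=\max(4,2\kappa)$. If $R_0>0$, then $S_j=R_0+Kj$ for some $j\ge1$. Every integer $n\in[j,2S_j/K)$ satisfies $S_n>Kn/2$, and there are at least $2R_0/K$ such integers. Hence

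$$\mathbb ER_0\le\frac K2\sum_n\mathbb P(S_n>\kappa n)<\infty.$$

The same bound holds for $\mathbb EQ_0$ by time reversal. This proves the equivalence. The last assertion follows from the failure of (a) and Markov's inequality. $\square$

### 2.3 The Cox–Lewis formula

The class $\mathscr P$ of Messer et al. (2017) consists of the spike trains whose life times are stationary, ergodic and square-integrable, with $\rho^2>0$ and

$$\sum_{i\ge2}\big\|\mathbb E[\xi_1-\mu\mid\xi_k,\ k\ge i]\big\|_2<\infty.\tag{10}$$

**Theorem 2.4.** *Let $\Phi$ have stationary positive life times with mean $\mu<\infty$. Assume one of the following.*

*(i) The life times are summably mixing.*

*(ii) The counts of $\Phi^*$ in consecutive bins of length $\mu$ are summably mixing.*

*(iii) $\Phi\in\mathscr P$.*

*Then $F$ and $\rho^2$ exist in $[0,\infty]$, and $F=\rho^2/\mu^2$. In case (i), $F$ is finite if and only if the life times have finite variance and the series in (1) converges.*

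**Proof:** *Case (i).* By (3),

$$\mathbb E|N_t^*-n|=\mathbb E|S_n-t|.\tag{11}$$

Hence $\mathbb E|Z_{\lfloor t\rfloor}|\le\operatorname{Var}(N_t^*)^{1/2}+2$. If the conditions of Theorem 2.3 fail, this gives $F=\rho^2=\infty$.

Otherwise (5)–(7) hold. Fix $C>0$ and split the sum in (4) into three ranges. For $n>2t$ we have $D(t,n)\le t\,\mathbb P(S_n<n/2)$, so these terms sum to $o(t)$ by (7).

For $n\le2t$ we have

$$D(t,n)=\mathbb E(\pm Z_n-|n-t|)_+\le\mathbb E(M-|n-t|)_+,\qquad M:=\max_{k\le2t}|Z_k|,$$

with the plus sign when $n\le t$. The terms with $n\le 2t$ and $|n-t|>C\sqrt t$ thus sum to at most $2\,\mathbb E[(M+1)^2;M>C\sqrt t]$. By (6), this is an arbitrarily small multiple of $t$ when $C$ is large.

In the remaining range, $D(t,n)/\sqrt t$ is bounded. If $(n-t)/\sqrt t\to x$, it converges to $\mathbb E(\rho W_1-|x|)_+$ by (5) and (6). Letting first $t$ and then $C$ tend to infinity, we obtain

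$$\frac{\operatorname{Var}(N_t^*)}{t}\longrightarrow2\int_{\mathbb R}\mathbb E(\rho W_1-|x|)_+\,dx=\rho^2.$$

*Case (iii).* Let $Y_i=\xi_{-i}-1$, with its natural filtration. By (10), the conditional expectations of $Y_1+\dots+Y_n$ given $\{Y_i\}_{i\le0}$ converge in $L^2$, so Lemma A.3 applies. Reversal preserves the law of $Z_n$ and changes the maximal absolute partial sum by at most a factor two. We obtain asymptotic normality of $Z_n/\sqrt n$ with variance $\rho^2$, as well as (6) and (7). The calculation in case (i) used nothing else.

*Case (ii).* Apply Theorem 2.3 to the bin counts. If its conditions fail, then $\mathbb E|N_n^*-n|/\sqrt n\to\infty$, and (11) gives $F=\rho^2=\infty$ as before. Otherwise $F<\infty$, and (5)–(7) hold for $N_n^*$ with $F$ in place of $\rho^2$. Non-integer times are covered by monotonicity of $N^*$ and $\mathbb E(N_1^*)^2<\infty$.

Now split the integral in (4). For $t>2n$,

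$$D(t,n)\le n\,\mathbb P\big(N^*_{\lfloor t\rfloor}<\tfrac34\lfloor t\rfloor\big),$$

which integrates to $o(n)$. For $t\le2n$,

$$D(t,n)=\mathbb E\big(\pm(N_t^*-t)-|t-n|\big)_+,\qquad |N_t^*-t|\le1+\max_{k\le2n}|N_k^*-k|.$$

The ranges $|t-n|>C\sqrt n$ and $|t-n|\le C\sqrt n$ are handled exactly as in case (i), and $\operatorname{Var}(S_n)/n\to F$. $\square$

### 2.4 Examples with non-summable mixing rates

**Theorem 2.5.** *Let $a(k)$ be positive and non-increasing, with $\sum_ka(k)=\infty$. Let $\sigma^2\in(0,\infty]$ and $F_0\in[0,\infty)$. There is a stationary, strongly mixing sequence of positive life times with mean $1$ and variance $\sigma^2$ such that*

$$\alpha(k)\le a(k)\ \text{ for all }k\ge1,\qquad F=F_0.$$

*If $\sigma^2<\infty$, the life times are uncorrelated, so that $\rho^2=\sigma^2$. In all cases, the family $\{S_n-n\}_{n\ge1}$ is tight.*

Together with Theorem 2.4, this shows that a non-increasing bound on the mixing coefficients guarantees the Cox–Lewis formula if and only if it is summable. The same threshold applies to Theorem 2.3, because for $\sigma^2=\infty$ condition (a) holds and (c) fails. It also decides the question of Kulik and Szekli (2001): infinite ISI variance forces $F=\infty$ under a summable bound, and is compatible with $F=0$ under every non-summable one.

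As in Herrndorf (1983), we combine rare patterns with zero sum on many scales. Here each pattern consists of a pause between two bursts. The number of ISIs in the pause controls the covariances, while the duration of the bursts controls the Fano factor.

**Proof:** *Choice of scales.* By Cauchy condensation, $\min(a(k),1/k)$ is still non-summable, so we may assume $a(k)\le1/k$. For $j\ge1$ put $d_j=a(2^{j+2})-a(2^{j+3})$. Since $a(2^{l+2})=\sum_{j\ge l}d_j$, we have $\sum_j2^jd_j=\infty$. Choose numbers $e_j$ with

$$0\le e_j\le\tfrac1{20}\min(1,2^jd_j),\qquad e_j\to0,\qquad\sum_je_j=\infty.$$

*Cells.* Propose every interval of $2^j$ consecutive integers, $j\ge1$, independently with probability $q_j=e_j4^{-j}$. Keep a proposal if it meets no other proposal of equal or greater length, as in a Matérn thinning. The kept intervals are disjoint. The expected number of competitors of a proposal is at most $2\sum_l2^lq_l\le1/10$. Hence a given interval of length $2^j$ is kept with a probability $r_j\in[q_j/2,q_j]$.

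Divide $(0,\infty)$ into consecutive intervals $J_j$ of lengths $\varepsilon_j=4^{j-1}r_j$. This is possible because $\sum_j\varepsilon_j=\infty$, and we have $\varepsilon_j\to0$. Set $\lambda(u)=2^j$ on $J_j$, and $\lambda(u)=1$ for $-\infty\le u\le0$. For $u>0$ define

$$\ell=\lambda(u),\qquad p=\lambda(u-\sigma^2),\qquad\tau=\tfrac12\lambda\big(u-\tfrac32F_0\big),\qquad y=\tau/\ell\le\tfrac12.$$

Give each kept interval of length $2^j$ an independent uniform mark $u\in J_j$, and declare it a *cell* with probability $1/(4(1-y)^2)$. A cell with mark in $du$ then starts at a given index with probability

$$\frac{du}{(1-y)^2\ell^2}.\tag{12}$$

*Life times.* Outside the cells put $\xi_i=1$. Split each cell into $\ell/p$ consecutive runs of $p$ indices, and select one run uniformly and independently. Put $\xi_i=y+(1-y)\ell/p$ on that run, and $\xi_i=y$ on the rest of the cell.

The sequence is stationary and positive, and the life times of a cell sum to $\ell$. Let $\eta_i$ be the sum of $\xi_j-1$ over the indices $j\le i$ in the cell containing $i$, with $\eta_i=0$ outside the cells. Then $\{\eta_i\}$ is stationary and $S_n-n=\eta_n-\eta_0$, which proves tightness.

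*Covariances.* Given the cells and their marks, every $\xi_i$ has mean $1$, and different cells are independent. Two indices in the same cell have conditional covariance

$$(1-y)^2\Big(\frac\ell p\,\mathbf 1\{\text{same run}\}-1\Big).$$

A cell contains $(\ell-k)_+$ pairs at lag $k\ge0$, and $(\ell/p)(p-k)_+$ of them lie in a common run. Put $g_k(u)=(\lambda(u)-k)_+/\lambda(u)^2$. This function is integrable on $(0,\infty)$, since $\sum_j\varepsilon_j2^{-j}<\infty$. For $\sigma^2<\infty$, (12) gives

$$\operatorname{Cov}(\xi_0,\xi_k)=\int_0^\infty\big(g_k(u-\sigma^2)-g_k(u)\big)\,du=\int_{-\sigma^2}^0g_k(u)\,du=\sigma^2\,\mathbf 1\{k=0\}.$$

For $\sigma^2=\infty$, the variance is $\int_0^\infty(1-1/\lambda(u))\,du=\infty$.

The mixing bound is proved in Lemma A.5, and the identity $F=F_0$ in Lemma A.6. $\square$

## 3 Application to the Multiple Filter Test

Suppose that $\Phi$ is observed on $[0,nT]$, and let $H\subset(0,T/2]$ be a finite set of window sizes. For $h\in H$ and $t\in[h,T-h]$, the MFT uses

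$$G^{(n)}_{h,t}:=\frac{N_{n(t+h)}-2N_{nt}+N_{n(t-h)}}{(2nh\,\hat\rho^2/\hat\mu^3)^{1/2}}.$$

Its rejection threshold is obtained from $L_{h,t}:=(W_{t+h}-2W_t+W_{t-h})/\sqrt{2h}$.

Following the recommendation of Messer et al. (2017), we estimate the parameters locally. We use a standard difference-based batch estimator, which needs no order of dependence. Choose integers $B=B_n\to\infty$ with $B=o(n)$, and put

$$V_j:=\frac{(S_{(j+1)B}-2S_{jB}+S_{(j-1)B})^2}{2B}.$$

Let $\hat\rho^2$ be the average of those $V_j$ whose three spike times lie in $(n(t-h),n(t+h)]$. Let $\hat\mu$ be $2nh$ divided by the number of spikes in this window. We set $G^{(n)}_{h,t}=0$ if the denominator is zero or undefined.

**Proposition 3.1.** *Let the life times be stationary, positive and summably mixing, with finite mean. If $0<F<\infty$, then $(G^{(n)}_{h,t})_t\stackrel d\to(L_{h,t})_t$ in $D[h,T-h]$, jointly for $h\in H$. If $F=\infty$, then $(N_t-t/\mu)/\sqrt t$ is not tight along any sequence $t\to\infty$.*

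**Proof:** Let $0<F<\infty$. By Theorems 2.3 and 2.4, (5) and (6) hold with $\rho^2=\mu^2F$. By Vervaat (1972), (5) implies

$$\big((N_{nt}-nt/\mu)/(n\rho^2/\mu^3)^{1/2}\big)_t\stackrel d\longrightarrow W.$$

In particular, $N_{nt}/n\to t/\mu$ and $\hat\mu\to\mu$ uniformly in probability.

For each $n$, the $V_j$ are stationary. They are uniformly integrable in $n$ by (6), and

$$\mathbb EV_j=\frac{4\operatorname{Var}(S_B)-\operatorname{Var}(S_{2B})}{2B}\longrightarrow\rho^2.$$

After truncation at level $M$, their covariance at lag $k\ge2$ is at most $4M^2\alpha(k-1)$ in absolute value. Truncation and Chebyshev's inequality give

$$\frac Bn\sum_{1\le j\le xn/B}V_j\longrightarrow x\rho^2$$

in probability for every $x\ge0$. By monotonicity, the convergence is locally uniform in $x$. The indices used in $\hat\rho^2$ run from $N_{n(t-h)}/B+O(1)$ to $N_{n(t+h)}/B+O(1)$. Thus $\hat\rho^2\to\rho^2$ uniformly in probability. The continuous mapping theorem and Slutsky's theorem give the first assertion.

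For the second, take $\mu=1$ and $k=\lfloor t\rfloor$. If $|N_t-k|<r$ for an integer $r$, then both $t$ and $S_k$ lie in $[S_{k-r},S_{k+r}]$, an interval of expected length $2r$. Tightness of the scaled counts along a sequence would therefore imply condition (a) of Theorem 2.3, and hence $F<\infty$. $\square$

## 4 Discussion

For a stationary spike train with summably mixing ISIs of finite mean, there are only two possibilities. In the first, the expression for $\rho^2$ in (1) converges, and it determines both the Gaussian limit and the Fano factor. In the second, the Fano factor is infinite and the counts have no limit on the square root scale. Within this class, the statement that negative serial correlations reduce long-run count variability needs no assumption on higher moments of the ISIs.

Beyond summable mixing, the ISI variance and the complete serial correlogram no longer determine the Fano factor. The examples of Theorem 2.5 owe their behavior to rare, long patterns and are not intended as neuron models. However, a refractory period does not remove the phenomenon: for $F_0=0$, every ISI in the construction is at least half the mean.

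Our results are asymptotic and give no rate of convergence. Proposition 3.1 concerns the null hypothesis and windows proportional to the recording time. It also excludes $\rho^2=0$, where Theorems 2.3 and 2.4 remain valid but the MFT would need a different scaling.

## A Proofs

In Lemmas A.1, A.2 and A.4, the sequence satisfies the assumptions of Theorem 2.3 with $\mu=1$. Maxima and minima over $k\le n$ include $k=0$.

We use the following standard facts (see Bradley, 2007). If $U$ is $\mathcal F_0$-measurable and $V$ depends only on $\{\xi_j\}_{j\ge k}$, then

$$|\operatorname{Cov}(U,V)|\le4\|U\|_\infty\|V\|_\infty\,\alpha(k),\tag{13}$$

with $16$ in place of $4$ for complex variables. A strongly mixing sequence is ergodic, and $\bigcap_n\mathcal F_{-n}$ is trivial. Since $\alpha$ is non-increasing and summable, $k\alpha(k)\to0$. Time reversal preserves the coefficients $\alpha(k)$ and the law of each $Z_n$.

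**Lemma A.1.** *If $Z_n/\sqrt n$ is tight along a subsequence, then along the same subsequence $\max_{k\le n}|Z_k|/\sqrt n$ is tight and*

$$\mathbb E\max_{k\le n}(-Z_k)+\mathbb E\max_{k\le n}(Z_k-Z_n)=O(\sqrt n).\tag{14}$$

**Proof:** Throughout, $n$ belongs to the subsequence. Steps 2 and 3 adapt the inequalities of Ottaviani and Hoffmann-Jørgensen, using that $Z$ decreases by at most one per step.

*Step 1: the variables $Z_k/\sqrt n$, $k\le n$, form a tight family.* Let $\varphi_k(s)=\mathbb Ee^{isZ_k/\sqrt n}$ and $q=\lceil n^{1/4}\rceil$. Deleting the first $\min(q,n-k)$ summands of $Z_n-Z_k$ changes it by at most $2q$ in $L^1$. By (13), for $|s|\le1$,

$$|\varphi_n(s)-\varphi_k(s)\varphi_{n-k}(s)|\le4q/\sqrt n+16\alpha(q)=o(1).$$

Thus $|\varphi_k(s)|\ge|\varphi_n(s)|-o(1)$, uniformly in $k\le n$ and $|s|\le1$. By the truncation inequality for characteristic functions, the symmetrizations of $Z_k/\sqrt n$ form a tight family. By the symmetrization inequality, so do the variables $(Z_k-m_k)/\sqrt n$, where $m_k$ is a median of $Z_k$.

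Choose $C$ such that $|m_n|\le C\sqrt n$ and $\mathbb P(|Z_k-m_k|>C\sqrt n)<1/3$ for all $k\le n$. By stationarity,

$$|m_{j+k}-m_j-m_k|\le3C\sqrt n\qquad(j+k\le n).$$

Let $m^*=\max_{k\le n}|m_k|$. For $k\le n/2$ we get $|m_k|\le(m^*+3C\sqrt n)/2$. For $k>n/2$ we get $|m_k|\le|m_{n-k}|+4C\sqrt n$. Hence $m^*\le11C\sqrt n$, which proves the claim.

*Step 2: the maximum is tight.* Now let $q=\lceil\sqrt n\rceil$. By Step 1 there is $r=O(\sqrt n)$ with $\mathbb P(Z_k\ge-r)\ge1/2$ for all $k\le n$. For $x>0$, let $E_l$ be the event that the first $k\le n$ with $Z_k>x$ lies in $((l-1)q,lq]$. There are at most $q$ such events, and $E_l\in\mathcal F_{lq}$.

Put $k_l=\min((l+1)q,n)$. On $E_l$ we have $Z_{k_l}>x-2q$. Intersecting $E_l$ with $\{Z_n-Z_{k_l}\ge-r\}$ and summing over $l$ gives

$$\mathbb P(Z_n>x-2q-r)\ge\tfrac12\,\mathbb P\big(\max_{k\le n}Z_k>x\big)-q\alpha(q).$$

So $\max_kZ_k/\sqrt n$ is tight. By time reversal, $\max_k(Z_n-Z_k)/\sqrt n$ is tight too. Together with tightness of $Z_n/\sqrt n$, this gives tightness of $\max_k|Z_k|/\sqrt n$.

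*Step 3: the expectation bound.* For integers $x\ge0$ let $\pi(x)=\mathbb P(\min_{k\le n}Z_k<-x)$, which vanishes for $x\ge n$. Let $1\le x\le n$, and suppose that the first passage below $-x$ occurs in $((l-1)x,lx]$. Then $Z_j\ge-3x$ for all $0\le j\le(l+1)x$. To pass below $-4x$, the path must fall by more than $x$ within the $n$ steps after $(l+1)x$. Summing over the at most $2n/x$ values of $l$, we obtain

$$\pi(4x)\le\pi(x)^2+\frac{2n}{x}\,\alpha(x).$$

By Step 2 there is an integer $r$ with $\sqrt n\le r=O(\sqrt n)$ and $\pi(r)\le1/8$. The finite sum $\Sigma=\sum_{x\ge0}\pi(x)$ satisfies

$$\Sigma\le4r+4\sum_{x\ge r}\pi(4x)\le4r+\frac\Sigma2+\frac{8nA}{r}.$$

Hence $\mathbb E\max_k(-Z_k)\le\Sigma=O(\sqrt n)$. Time reversal gives the other term in (14). $\square$

The next lemma uses a geometric observation. Whenever the two enclosing paths are far apart, one of them rises at full speed, so their centered midline drifts upward. Mixing limits the total effect of this drift.

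**Lemma A.2.** *If $Z_n/\sqrt n$ is tight along a subsequence, then $\mathbb E\Delta_0<\infty$ for $K=4$.*

**Proof:** We work along the subsequence. The queue recursions give

$$Q_i\le Q_0+\max_{k\le i}(Z_i-Z_k),\qquad R_0\le R_i+\max_{k\le i}Z_k.$$

By (9), therefore,

$$\min_{k\le i}Z_k\le b_i\le Z_i+Q_0,\qquad c_i\ge\min_{k\le i}(Z_i-Z_k).$$

Since $b_n$ and $c_n$ are centered, (14) implies

$$\mathbb E|b_n|+\mathbb E|c_n|=O(\sqrt n).\tag{15}$$

By Lemma A.1 we can also choose $r=C_0\sqrt n$, with $C_0$ constant, such that $E:=\{\max_{i\le n}|b_i|\le r/2\}$ has probability at least $1/2$.

Let $\phi(x)=\max(-r,\min(x,r))$ and $f(x)=\int_0^x\phi$. The function $f$ is non-negative, convex and $r$-Lipschitz, and $\phi$ is $1$-Lipschitz. Define

$$z_i=b_i+\tfrac12\Delta_i,\qquad\zeta_i=z_i-z_{i-1}=\tfrac12(\beta_i+\gamma_i),\qquad\delta_i=\phi(z_i)-\phi(b_i)\in[0,\tfrac12\Delta_i].$$

If $\Delta_{i-1}\ge4$, then $Q_{i-1}\ge4$ or $R_{i-1}>0$. In the first case $\beta_i=3$, and in the second $\gamma_i=3$. Both variables are at least $-1$, so $\zeta_i\ge1$. If instead $\Delta_{i-1}<4$, then $\delta_{i-1}<2$ and $\zeta_i\ge-1$. In all cases,

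$$2\delta_{i-1}-8\le2\delta_{i-1}\zeta_i=2\phi(z_{i-1})\zeta_i-\phi(b_{i-1})\beta_i-\phi(b_{i-1})\gamma_i.\tag{16}$$

We sum over $1\le i\le n$ and bound the three terms on the right. By convexity,

$$2\sum_i\phi(z_{i-1})\zeta_i\le2\big(f(z_n)-f(z_0)\big)\le r|b_n+c_n|.$$

By Taylor's formula and $b_0=0$,

$$-\sum_i\phi(b_{i-1})\beta_i\le-f(b_n)+\tfrac12\sum_i\beta_i^2\le\tfrac92n.$$

For the third term write $\phi(b_{i-1})=\sum_{j=1}^{i-1}(\phi(b_j)-\phi(b_{j-1}))$. The $j$-th summand is $\mathcal F_j$-measurable and bounded by $3$. The variable $\gamma_i$ is centered, bounded by $3$, and depends only on $\{\xi_l\}_{l\ge i}$. So (13) gives $|\mathbb E[\phi(b_{i-1})\gamma_i]|\le36A$. With (15) and (16), we obtain

$$2\sum_{i=0}^{n-1}\mathbb E\delta_i\le r\,\mathbb E|b_n+c_n|+(13+36A)n\le C_1n$$

for a constant $C_1$.

On $E$ we have $2\delta_i\ge\min(\Delta_i,r)$. For fixed $M$, the averages $n^{-1}\sum_{i=0}^{n-1}\min(\Delta_i,M)$ converge in $L^1$ to $\mathbb E\min(\Delta_0,M)$. Since $r\to\infty$ and $\mathbb P(E)\ge1/2$, it follows that $\mathbb E\min(\Delta_0,M)\le2C_1$. Now let $M\to\infty$. $\square$

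**Lemma A.3.** *Let $\{Y_i\}$ be stationary, ergodic, centered and square-integrable, and adapted to a stationary filtration $\{\mathcal G_i\}$. Put $T_n=Y_1+\dots+Y_n$, and assume that $(1+|Y_0|)\,\mathbb E[T_n\mid\mathcal G_0]$ converges in $L^1$. Then $\operatorname{Var}(T_n)/n$ has a finite limit $v^2$, $(T_{\lfloor nt\rfloor}/\sqrt n)_t\stackrel d\to vW$, the variables $\max_{k\le n}T_k^2/n$ are uniformly integrable, and $\sum_n\mathbb P(|T_n|>\varepsilon n)<\infty$ for every $\varepsilon>0$.*

**Proof:** The first three assertions are due to Dedecker and Rio (2000, Theorem 1 and Proposition 1). They require only that $Y_0\,\mathbb E[T_n\mid\mathcal G_0]$ converge in $L^1$.

For the last, we use Kingman's (1962) device of squaring a queue recursion. Put $U_0=0$ and $U_i=(U_{i-1}+Y_i-\varepsilon)_+$. Summing $U_i^2\le(U_{i-1}+Y_i-\varepsilon)^2$ over $i\le n$ gives

$$2\varepsilon\sum_{i=1}^n\mathbb EU_{i-1}\le n\,\mathbb E(Y_0-\varepsilon)^2+2\sum_{j=1}^{n-1}\mathbb E\big[(U_j-U_{j-1})(T_n-T_j)\big].$$

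The increment $U_j-U_{j-1}$ is $\mathcal G_j$-measurable and bounded in absolute value by $|Y_j|+\varepsilon$. By the assumption, the right side is $O(n)$.

The variable $U_i$ has the law of $\max_{k\le i}(Y_0+\dots+Y_{1-k}-\varepsilon k)$. These maxima increase to a limit $U_\infty$, and the bound above gives $\mathbb EU_\infty<\infty$. Hence $\mathbb P(T_n>2\varepsilon n)\le\mathbb P(U_\infty>\varepsilon n)$ is summable. The same argument applies to $\{-Y_i\}$. $\square$

**Lemma A.4.** *If $\mathbb E\Delta_0<\infty$ for some $K\ge4$, then condition (c) of Theorem 2.3 and (5)–(7) hold.*

**Proof:** *Step 1: the workload is negligible.* We show that

$$\mathbb E\max_{k\le n}(Q_k-Q_0)^2=o(n).\tag{17}$$

Fix $M$ and put $U_k=(Q_k-M)_+$. Since $U_1\ge U_0-K$, we have $(U_0^2-U_1^2)_+\le2KU_0$. Any two identically distributed variables $X,X'$ satisfy $\mathbb E(X-X')_+=\mathbb E(X'-X)_+$, because $\mathbb P(X'\le x<X)=\mathbb P(X\le x<X')$ for all $x$. Therefore $\mathbb E(U_1^2-U_0^2)_+\le2K\,\mathbb EU_0$.

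For $k\le n$ we have $Q_0-Q_k\le\min(Q_0,Kn)$ and $Q_k-Q_0\le M+U_k-U_0$. Also $(U_k-U_0)_+^2\le\sum_{j=1}^n(U_j^2-U_{j-1}^2)_+$. Hence

$$\mathbb E\max_{k\le n}(Q_k-Q_0)^2\le\mathbb E\min(Q_0,Kn)^2+2M^2+4Kn\,\mathbb E(Q_0-M)_+.$$

The first term is $o(n)$ by dominated convergence. Letting $n$ and then $M$ tend to infinity proves (17). The case $n=1$, together with (8), shows that $\mathbb E\xi_0^2<\infty$.

*Step 2: the limit theorems.* By (9), $b_n=c_n+\Delta_0-\Delta_n$. By (13), $\|\mathbb E[\gamma_i\mid\mathcal F_0]\|_1\le4K\alpha(i)$, so $\mathbb E[c_n\mid\mathcal F_0]$ converges in $L^1$. Further,

$$\|\mathbb E[\Delta_n\mid\mathcal F_0]-\mathbb E\Delta_0\|_1=\|\mathbb E[\Delta_0\mid\mathcal F_{-n}]-\mathbb E\Delta_0\|_1\longrightarrow0$$

by reverse martingale convergence. Thus $\mathbb E[b_n\mid\mathcal F_0]$ converges in $L^1$. As $\beta_0$ is bounded, Lemma A.3 applies to $Y_i=\beta_i$.

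By (9) and (17), the variance limit, the FCLT and uniform integrability carry over from $b_n$ to $Z_n$. Finally,

$$\mathbb P(|Z_n|>3\varepsilon n)\le\mathbb P(|b_n|>\varepsilon n)+2\,\mathbb P(Q_0>\varepsilon n)$$

is summable, which gives (7).

*Step 3: the covariance series.* We first show that $\mathbb E[\xi_0R_n]$ is finite for all $n\ge0$ and converges to $\mathbb ER_0$. Put $P_i=\min((R_{n+i}-M)_+,M')$. Since $R_{i+1}\le R_i+K$, we have $P_1-P_0\le K\,\mathbf 1\{R_{n+1}>M\}$. By (8), $\xi_0\le K+R_{-1}-R_0$. Stationarity gives

$$\mathbb E[\xi_0P_0]\le K\,\mathbb EP_0+\mathbb E[R_0(P_1-P_0)].$$

Letting $M'\to\infty$, we obtain

$$\mathbb E[\xi_0(R_n-M)_+]\le K\,\mathbb E(R_0-M)_++K\,\mathbb E[R_0;R_{n+1}>M].$$

The right side is finite and tends to zero as $M\to\infty$, uniformly in $n$. For fixed $M$, (13) and truncation of $\xi_0$ show that $\mathbb E[\xi_0\min(R_n,M)]\to\mathbb E\min(R_0,M)$. This proves the claim.

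By (8), (9) and stationarity,

$$\sum_{k=1}^n\operatorname{Cov}(\xi_0,\xi_k)=\mathbb E[\xi_0Z_n]=\sum_{i=1}^n\mathbb E[\beta_0\gamma_i]+\mathbb E[Q_0\gamma_1]-\mathbb E[Q_0\gamma_{n+1}]+\mathbb E[\xi_0R_0]-\mathbb E[\xi_0R_n].$$

The sum on the right converges by (13). Also $\mathbb E[Q_0\gamma_{n+1}]\to0$, by (13) and truncation of $Q_0$. Hence the covariance series converges. $\square$

The last two lemmas concern the construction in section 2.4.

**Lemma A.5.** *The life times constructed for Theorem 2.5 satisfy $\alpha(k)\le a(k)$ for all $k\ge1$.*

**Proof:** Attach to each interval $I$ all of its random choices, independently for different intervals. These choices can affect $\xi_i$ only if $i$ lies in the concentric interval $3I$ of triple length. Call $I$ *bridging* if $3I$ contains both $0$ and $k$.

If all bridging proposals are deleted, the resulting life times with indices $i\le0$ and $i\ge k$ depend on disjoint sets of intervals, so they are independent. The deletion changes the sequence with probability at most

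$$\sum_{j:\,3\cdot2^j>k}3\cdot2^jq_j\le\frac3{20}\sum_{j:\,2^{j+2}>k}d_j\le\frac3{20}\,a(k).$$

Each of the three probabilities in Definition 2.2 changes by at most this amount. Hence $\alpha(k)\le\frac9{20}a(k)$. $\square$

**Lemma A.6.** *The spike train constructed for Theorem 2.5 has Fano factor $F_0$.*

**Proof:** Let $U$ be uniform on $[0,1)$ and independent of the construction. The points $i+\eta_i+U$ form a stationary point process with successive gaps $\xi_i$. For bounded measurable $g$, stationarity gives

$$\mathbb E\sum_i\mathbf 1\{i+\eta_i+U\in[0,1)\}\,g(\xi_{i+\cdot})=\mathbb E\Big[g(\xi)\sum_i\mathbf 1\{i+\eta_0+U\in[0,1)\}\Big]=\mathbb Eg(\xi).$$

So its Palm life times have the law of $\{\xi_i\}$, and it is a version of $\Phi^*$.

A cell $c=\{i+1,\dots,i+\ell\}$ occupies the time interval $(i+U,i+\ell+U]$. Let $\nu_c$ be the counting measure of its spikes minus Lebesgue measure on this interval. It has total mass zero. An index outside the cells contributes to $N_t^*-t$ only if its unit interval is cut by an endpoint of $(0,t]$. Therefore

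$$\Big|N_t^*-t-\sum_c\nu_c((0,t])\Big|\le2.\tag{18}$$

*Mixed terms.* Two distinct cells both contribute to the sum only if one contains $0$ and the other contains $t$. At most $\min(2^j,t+1)$ intervals of length $2^j$ contain a specified endpoint without containing the other. Moreover, $|\nu_c((0,t])|\le\ell$, and proposals are independent. The mixed terms in the second moment of the sum are thus bounded by

$$2\Big(\sum_jq_j2^j\min(2^j,t+1)\Big)^2=O(\log^2t).$$

*Diagonal terms.* By (12) and Campbell's formula,

$$\frac1t\,\mathbb E\sum_c\nu_c((0,t])^2=\int_0^\infty\frac{\mathbb E\,\Gamma_u(t)}{(1-y)^2}\,du,\qquad \Gamma_u(t):=\iint\Big(1-\frac{|x-x'|}t\Big)_+\bar\nu(dx)\,\bar\nu(dx').\tag{19}$$

Here $\bar\nu$ is the empirical distribution of the spikes of a cell with mark $u$, placed on $[0,\ell]$, minus the uniform distribution on $[0,\ell]$. Note that $\Gamma_u(t)=t^{-1}\int\bar\nu((s,s+t])^2\,ds\ge0$. For $t\ge1$ we distinguish three cases, with absolute constants in all error terms.

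If $t\ge\ell$, the positive part can be dropped. Since $\bar\nu$ has total mass zero, $\Gamma_u(t)\le2\ell/t$.

If $t\le\tau$, we use that the spikes are at least $y=\tau/\ell$ apart. Both distributions then give mass $O(t/\tau)$ to any interval of length $2t$, so $\Gamma_u(t)=O(t/\tau)$.

If $\tau<t<\ell$, let $X$ be the fraction of the cell's indices that precede the selected run. It is uniform on $\{0,p/\ell,\dots,1-p/\ell\}$. A fraction $X$ of the spikes forms a burst in $[0,\tau]$, and a fraction $1-X-p/\ell$ forms a burst in $[\ell-\tau,\ell]$. Within each burst the kernel equals $1-O(\tau/t)$. The terms involving the selected run are $O(p/\ell)$, and those involving the uniform distribution are $O(t/\ell)$. The terms between the two bursts vanish for $t\le\ell/3$, so they are also $O(t/\ell)$. Hence

$$\Gamma_u(t)=X^2+(1-X)^2+O(\tau/t+t/\ell+p/\ell).$$

With $\omega(x)=\min(x,1/x)$, the three cases combine to

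$$\mathbb E\,\Gamma_u(t)=\big(\tfrac23+O(p/\ell)\big)\mathbf 1\{\tau<t<\ell\}+O\big(\omega(t/\tau)+\omega(t/\ell)\big).$$

The last term is negligible in (19). Indeed, $(1-y)^{-2}\le4$, and $\varepsilon_j\to0$ implies

$$\int_0^\infty\big(\omega(t/\tau)+\omega(t/\ell)\big)\,du=\tfrac32F_0\,\omega(2t)+\sum_j\varepsilon_j\big(\omega(2^{1-j}t)+\omega(2^{-j}t)\big)\longrightarrow0.$$

The set $\{u:\tau<t<\ell\}$ equals $\{u:\lambda(u)>t,\ \lambda(u-\frac32F_0)<2t\}$. It is an interval of length $\frac32F_0+o(1)$, and it moves to infinity with $t$. If $F_0=0$, it follows that (19) tends to zero. If $F_0>0$, then $\varepsilon_j\to0$ implies $p/\ell\to0$ and $y\to0$ as $u\to\infty$, so (19) tends to $\frac23\cdot\frac32F_0=F_0$.

Together with (18) and the bound on the mixed terms, this gives $\operatorname{Var}(N_t^*)/t\to F_0$. $\square$

## References

Bradley, R. C. (1997). On quantiles and the central limit question for strongly mixing sequences. *J. Theoret. Probab.*, 10:507–555.

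Bradley, R. C. (2007). *Introduction to Strong Mixing Conditions*, Vol. 1. Kendrick Press.

Chacron, M. J., Longtin, A., and Maler, L. (2001). Negative interspike interval correlations increase the neuronal capacity for encoding time-dependent stimuli. *J. Neurosci.*, 21:5328–5343.

Chen, X. (1999). Limit theorems for functionals of ergodic Markov chains with general state space. *Mem. Amer. Math. Soc.*, 139(664).

Cox, D. R. and Lewis, P. A. W. (1966). *The Statistical Analysis of Series of Events*. Methuen.

Daley, D. J., Rolski, T., and Vesilo, R. (2000). Long-range dependent point processes and their Palm–Khinchin distributions. *Adv. Appl. Probab.*, 32:1051–1063.

Daley, D. J. and Vere-Jones, D. (2003). *An Introduction to the Theory of Point Processes*, Vol. I, 2nd edition. Springer.

Dedecker, J. and Rio, E. (2000). On the functional central limit theorem for stationary processes. *Ann. Inst. H. Poincaré Probab. Statist.*, 36:1–34.

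Deo, R., Hurvich, C. M., Soulier, P., and Wang, Y. (2006). Propagation of memory parameter from durations to counts. arXiv:math/0601742.

Doukhan, P., Massart, P., and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.*, 30:63–82.

Erdős, P. (1949). On a theorem of Hsu and Robbins. *Ann. Math. Statist.*, 20:286–291.

Esseen, C.-G. and Janson, S. (1985). On moment conditions for normed sums of independent variables and martingale differences. *Stochastic Process. Appl.*, 19:173–182.

Herrndorf, N. (1983). Stationary strongly mixing sequences not satisfying the central limit theorem. *Ann. Probab.*, 11:809–813.

Hsu, P. L. and Robbins, H. (1947). Complete convergence and the law of large numbers. *Proc. Natl. Acad. Sci. USA*, 33:25–31.

Ibragimov, I. A. (1962). Some limit theorems for stationary processes. *Theory Probab. Appl.*, 7:349–382.

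Kingman, J. F. C. (1962). Some inequalities for the queue GI/G/1. *Biometrika*, 49:315–324.

Kirch, C. and Klein, P. (2021). Moving sum data segmentation for stochastics processes based on invariance. arXiv:2101.04651.

Köhne, J. and Mies, F. (2025). At the edge of Donsker's theorem: Asymptotics of multiscale scan statistics. arXiv:2506.05112.

Kulik, R. and Szekli, R. (2001). Sufficient conditions for long-range count dependence of stationary point processes on the real line. *J. Appl. Probab.*, 38:570–581.

Loynes, R. M. (1962). The stability of a queue with non-independent inter-arrival and service times. *Proc. Cambridge Philos. Soc.*, 58:497–520.

Messer, M., Costa, K. M., Roeper, J., and Schneider, G. (2017). Multi-scale detection of rate changes in spike trains with weak dependencies. *J. Comput. Neurosci.*, 42:187–201.

Messer, M., Kirchner, M., Schiemann, J., Roeper, J., Neininger, R., and Schneider, G. (2014). A multiple filter test for the detection of rate changes in renewal processes with varying variance. *Ann. Appl. Stat.*, 8:2027–2067.

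Ratnam, R. and Nelson, M. E. (2000). Nonrenewal statistics of electrosensory afferent spike trains: Implications for the detection of weak sensory signals. *J. Neurosci.*, 20:6672–6683.

Schwalger, T. and Lindner, B. (2013). Patterns of interval correlations in neural oscillators with adaptation. *Front. Comput. Neurosci.*, 7:164.

Vervaat, W. (1972). Functional central limit theorems for processes with positive drift and their inverses. *Z. Wahrsch. Verw. Gebiete*, 23:245–253.
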